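# The Wake-Up Ratio of Geometric Freeze-Tag in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Freeze-Tag Problem (FTP), one active robot must wake a swarm of asleep robots, and every robot that is reached joins in the work. The wake-up ratio of a norm is the worst-case optimal makespan for swarms in its unit ball, starting from the center. Earlier estimates of this ratio concern dimensions two and three. We determine how it depends on the dimension and on the norm.

For every norm on $\mathbb R^d$, the ratio lies between $0.53d-1$ and $2d+11$. For $d\ge10^5$ it is at most $2d+1$, with equality exactly when the unit ball is an affine cube. For each individual norm it equals $\sup_\varepsilon\varepsilon\log_2P(\varepsilon)+O(\log d)$, where $P(\varepsilon)$ is the packing number of the unit ball. This formula is a special case of a theorem about all bounded metric spaces, where a logarithmic error term is unavoidable.

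It follows that swarms on the boundary of the ball attain the ratio up to an additive $O(\log d)$. This is an asymptotic form of a conjecture of Alipour et al. (AAMAS'25). In $\mathbb R^3$ we obtain the bound $11.12$ for every norm and $10$ for $l_1$. The previous bounds were $12.76$ for $l_2$ and $12$ for $l_1$.

## 1 Introduction

The Freeze-Tag Problem was posed by Arkin et al. [4]. An instance consists of one active robot and $n$ asleep robots in a metric space. Active robots travel at unit speed, and an asleep robot becomes active when an active one arrives at its position. The makespan of a schedule is the time at which the last robot wakes.

The problem models the deployment of a swarm, and it is closely related to broadcasting along trees of bounded degree [11]. Minimizing the makespan is NP-hard already in the Euclidean plane [1].

Let $(X,\rho)$ be a metric space of diameter $D$, with $0<D<\infty$. A *swarm* $A$ is a finite nonempty set of asleep robots with positions in $X$. Positions may coincide. A schedule is described by a wake-up tree, in which the initial robot has one child and every other robot has at most two [4].

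It is convenient to leave out the initial robot. Thus a *tree* is a rooted tree with at most two children per node. The *depth* of a node is the number of edges on its path from the root. The *full tree of depth $m$* has all $2^{m+1}-1$ possible nodes of depth at most $m$. When the nodes are distinct robots, the *height* of the tree is the largest $\rho$-length of a path from the root. Let $h(A)$ be the least height of a tree spanning $A$, and put
$$H(X)=\sup_A h(A).$$
If the initial robot is at $p_0$, the optimal makespan lies between $h(A)+\min_{a\in A}\rho(p_0,a)$ and $h(A)+\max_{a\in A}\rho(p_0,a)$.

Let $\eta$ be a norm on $\mathbb R^d$ with unit ball $B$. The *wake-up ratio* $\gamma(\mathbb R^d,\eta)$ is the supremum of the optimal makespan over all swarms in $B$, with $p_0$ at the origin. We write $\gamma^\partial(\mathbb R^d,\eta)$ for the same supremum over swarms on $\partial B$. Then
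$$H(B)\le\gamma(\mathbb R^d,\eta)\le1+H(B),\qquad \gamma^\partial(\mathbb R^d,\eta)=1+H(\partial B).$$

The ratio is finite in each fixed dimension [4]. Bonichon et al. [6] proved that it equals $5$ for $(\mathbb R^2,l_1)$, which is isometric to $(\mathbb R^2,l_\infty)$. For $(\mathbb R^2,l_2)$, the papers [3], [7] and [2] gave the upper bounds $5.42$, $4.63$ and $4.31$.

Alipour, Baghestani, Mirzaei and Sahraei [3] took the question beyond the plane. They proved the bounds $13$ for $(\mathbb R^3,l_1)$ and $22.52$ for $(\mathbb R^3,l_2)$, later lowered to $12$ and $12.76$ [2]. On the basis of experiments in dimensions two and three, they conjectured that the worst swarms lie on the boundary of the ball. They also introduced *surface-FTP*, in which all robots, including the initial one, move on the unit sphere with its geodesic distance.

We know of no earlier exact value of the ratio in a dimension above two, and of no earlier determination of its growth with $d$.

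## 2 Our Results

Throughout, $\log$ means $\log_2$. Our first result shows that the ratio is linear in $d$ for every norm, and identifies the worst norm in all large dimensions.

**Theorem 1.** *Let $\eta$ be any norm on $\mathbb R^d$.*

*(a) For every $d\ge1$, we have $0.53d-1\le\gamma(\mathbb R^d,\eta)\le2d+11$.*

*(b) If $d\ge10^5$, then $\gamma(\mathbb R^d,\eta)\le2d+1$, with equality if and only if $(\mathbb R^d,\eta)$ is isometric to $(\mathbb R^d,l_\infty)$.*

The proof is in Section 3. At $d=2$, the value $2d+1$ is the constant $5$ of [6]. The threshold $10^5$ is not optimized. We expect (b) to hold without it, but we do not prove this.

The second result gives the ratio of each individual norm to first order. Let $\varepsilon_k(X)$ be the supremum, over sets of $2^k$ points of $X$, of their minimum pairwise distance. It is $0$ if $X$ has fewer than $2^k$ points. Let $P(\varepsilon)$ be the supremum of the sizes of subsets of $X$ with pairwise distances at least $\varepsilon$. Define
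$$S(X)=\sup_{k\ge1}\,k\,\varepsilon_k(X)=\sup_{\varepsilon>0}\,\varepsilon\lfloor\log P(\varepsilon)\rfloor .$$
A tree on $2^k$ nodes has a node of depth at least $k$, so $H(X)\ge S(X)$. For $k=2$ this is the lower-bound argument of [6]. We show that this obstruction, which involves a single scale, is essentially the only one.

**Theorem 2.** *For every metric space $X$ of diameter $0<D<\infty$,*
$$S(X)\le H(X)\le S(X)+24D\log\frac{S(X)}D+128D .$$
*In particular, every norm on $\mathbb R^d$ satisfies*
$$S(B)\le\gamma(\mathbb R^d,\eta)\le S(B)+48\log d+257 .$$

The proof is in Section 4, where we also show that the logarithmic term is necessary for general metric spaces.

Our methods also improve the known bounds in dimension three, and determine the ratio of the cube to within one in every dimension.

**Theorem 3.** *(a) For every $d\ge2$, we have $2d+1\le\gamma(\mathbb R^d,l_\infty)\le2d+2$. Moreover, $\gamma(\mathbb R^3,l_1)\le10$.*

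*(b) Every norm on $\mathbb R^3$ satisfies $\gamma(\mathbb R^3,\eta)\le11.12$.*

This is proved in Section 5. Finally, we turn to robots on the boundary.

**Theorem 4.** *Every norm on $\mathbb R^d$ satisfies $0\le\gamma(\mathbb R^d,\eta)-\gamma^\partial(\mathbb R^d,\eta)\le50\log d+268$.*

Hence $\gamma^\partial/\gamma\to1$ as $d\to\infty$, uniformly over all norms. The conjecture of [3] asks for exact equality for each number of robots, and we do not settle that form. In the Euclidean case, the leading term becomes a question about spherical codes alone.

**Corollary 5.** *For $d\ge2$, let $K(d,\theta)$ be the largest number of Euclidean unit vectors in $\mathbb R^d$ with pairwise angles at least $\theta$. Let $\gamma^{\rm surf}_d$ be the worst-case optimal makespan of surface-FTP on the unit sphere of $\mathbb R^d$. Then*
$$\gamma(\mathbb R^d,l_2)=\sup_{0<\theta\le\pi}2\sin\tfrac\theta2\,\log K(d,\theta)+O(\log d),$$
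$$\gamma^{\rm surf}_d=\sup_{0<\theta\le\pi}\theta\log K(d,\theta)+O(\log d).$$
*For all sufficiently large $d$, we have $0.54d\le\gamma(\mathbb R^d,l_2)\le0.71d$ and $0.54d\le\gamma_d^{\rm surf}\le0.74d$.*

Both statements are proved in Section 6.

The strategies of [2, 3, 6] subdivide the ball into regions. Our main strategies instead fix an abstract tree and embed it in the swarm so that most edges are short. We keep two ideas from those papers. One is to recruit a team first and then dispatch it to all regions [3, 6]. The other is to wake half of the swarm and finish in one move [2, 3].

## 3 FTP in $(\mathbb R^d,\eta)$

For a swarm $A$ we always write $n=|A|$ and $L=\lfloor\log n\rfloor$. Filling a tree level by level gives
$$h(A)\le L\cdot\operatorname{diam}(A).\tag{1}$$
A tree with $m$ nodes has $m+1$ *free slots*, that is, places where a child can be added. The first lemma holds in any metric space.

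**Lemma 6.** *Let $T$ be a tree of height at most $\tau$ on a subset of $A$.*

*(a) If $T$ has at least $\lfloor n/2\rfloor$ nodes, then $h(A)\le\tau+D$.*

*(b) If $T$ has at least $2^k$ leaves, then $h(A)\le\tau+D(L-k)$.*

*Proof.* In (a), each remaining robot gets its own free slot. In (b), $T$ has at least $2^{k+1}-1$ nodes, so at most $2^{L+1}-2^{k+1}$ robots remain. This is the number of positions in $L-k$ levels below $2^k$ leaves. ∎

In the rest of this section, $X=B$ and $D=2$.

### 3.1 Block-Strategy

For $N>1$, put
$$\lambda(N)=\frac2{N^{1/d}-1}.$$
Among any $N$ or more robots in $B$, two are at distance at most $\lambda(N)$. Indeed, suppose their minimum distance is $\varepsilon>0$. The balls of radius $\varepsilon/2$ around them have disjoint interiors and lie in $(1+\varepsilon/2)B$, so $N\le(1+2/\varepsilon)^d$.

Conversely, the $\varepsilon$-balls around a maximal $\varepsilon$-separated subset cover $B$, so $P(\varepsilon)\ge\varepsilon^{-d}$. Therefore
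$$2^{-k/d}\le\varepsilon_k(B)\le\min\{2,\lambda(2^k)\}.\tag{2}$$
We will use the standard fact that $\mu/(2^\mu-1)$ is decreasing and convex for $\mu>0$. Its monotonicity gives $k\lambda(2^k)\le2d$ for $k\ge d$. Taking $k=\lfloor d/\ln2\rfloor$ in the lower bound of (2), we obtain
$$0.53d-1\le S(B)\le2d.\tag{3}$$

A *$g$-block* is a tree whose nodes have depth at most $g-1$. To *place* a tree is to map its nodes to distinct robots. The next lemma is Chvátal's tree–clique argument [8], combined with the volume bound.

**Lemma 7.** *Let $U$ be a swarm in $B$, let $g\ge2$, and let $1<N\le\lceil|U|/(2^g-2)\rceil$. Then every $g$-block can be placed in $U$ with all edges of length at most $\lambda(N)$.*

*Proof.* Join two robots when their distance is at most $\lambda(N)$. A nonempty subgraph of minimum degree at least $2^g-2$ contains every $g$-block, by greedy embedding from the root. If there is no such subgraph, greedy coloring uses at most $2^g-2$ colors. Some color class then has at least $N$ robots with all distances greater than $\lambda(N)$, which is impossible. ∎

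The Block-Strategy has four steps.

- Choose an abstract tree $T$ with fewer than $n$ nodes.
- Cut $T$ into layers of consecutive depths. A layer of $g$ depths is a disjoint union of $g$-blocks.
- Going down layer by layer, place the blocks one at a time on unused robots, with short edges. Edges between layers have length at most $2$.
- Add the remaining robots by Lemma 6.

### 3.2 The wake-up ratio is at most $2d+11$

Define
$$F_g(\mu)=\frac\mu g+\Big(1-\frac1g\Big)\frac\mu{2^\mu-1}.$$
This function is convex, and $F_g(1)=1$.

**Lemma 8.** *Let $g\ge2$ be an integer, and suppose that $\mu=(L-1-g)/d\ge1$. Then*
$$h(A)\le2+2\Big(d+\frac g\mu\Big)F_g(\mu).$$

*Proof.* Take a tree $T$ with $\lfloor n/2\rfloor\le2^L-1$ nodes, all of depth at most $L-1$. Use layers of $g$ depths. At least $2^{L-1}$ robots are always unused, so Lemma 7 places every block with edges of length at most
$$\varepsilon=\lambda(2^{L-1-g})=\frac2{2^\mu-1}\le2.$$
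A path from the root has at most $L-1=\mu d+g$ edges, and at most a fraction $1/g$ of them join different layers. Its length is therefore at most
$$(\mu d+g)\Big(\frac2g+\Big(1-\frac1g\Big)\varepsilon\Big)=2\Big(d+\frac g\mu\Big)F_g(\mu).$$
Now apply Lemma 6(a). ∎

*Proof of Theorem 1(a).* The lower bound follows from (3). For the upper bound we show that $h(A)\le2d+10$. By (1), we may assume $L\ge d+5$.

Let $g\ge4$ be the least integer with $L-1-g\le(g-2)d$. Then $g-3\le\mu\le g-2$. The left inequality follows from $L\ge d+5$ if $g=4$, and from minimality otherwise.

The inequality $F_g(g-2)\le1$ is equivalent to $(g-1)(g-2)\le2^{g-1}-2$, which holds for all $g\ge4$. By convexity, $F_g(\mu)\le1$. Also $g/\mu\le g/(g-3)\le4$. Lemma 8 gives $h(A)\le2d+10$. ∎

### 3.3 The wake-up ratio is at most $2d+1$ for $d\ge10^5$

Assume throughout this subsection that $d\ge10^5$. We treat the ranges $L\ge d+66$, $d<L\le d+65$ and $L=d$ in turn.

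**Lemma 9.** *If $L\ge d+66$, then $h(A)\le2d-1$.*

*Proof.* Apply Lemma 8 with the least integer $g\ge8$ such that $L-1-g\le gd/4$.

If $g=8$, then $1+57/d\le\mu\le2$. Since $F_8(2)=5/6$, convexity gives $F_8(\mu)\le1-(\mu-1)/6$. Hence $h(A)\le2+(2d-19)+16=2d-1$.

If $g>8$, minimality gives $L-g>(g-1)d/4$. This implies $\mu\ge2$ and $\mu\ge g/8$. Since $\mu\le g/4$, we have $F_g(\mu)\le\frac14+\frac23=\frac{11}{12}$. Hence $h(A)\le2+\frac{11}6(d+8)\le2d-1$. ∎

When $n$ is only a constant multiple of $2^d$, the factor $2^g-2$ in Lemma 7 is too costly. The next lemma almost removes this factor for swarms whose distances are all close to $2$. In such a swarm, two balls can overlap only slightly. A small excess of total volume therefore forces many overlapping pairs.

**Lemma 10.** *Let $0<\delta<2$, let $0<r\le1$, and let $\Delta\ge1$ be an integer. Let $U$ be a swarm in $B$ with pairwise distances at least $2-\delta$, and suppose that*
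$$|U|\ge(1+\Delta\delta)(1+1/r)^d .$$
*Then every tree with at most $\Delta+1$ nodes can be placed in $U$ with all edges of length at most $2r$.*

*Proof.* Normalize volume so that $B$ has volume $1$. Join two robots when their distance is at most $2r$, and let $E$ be the number of edges.

Consider an edge $xy$ of length $u$. A line parallel to $y-x$ that meets $x+rB$ does so in a segment of $\eta$-length $\ell\le2$. It meets $y+rB$ in the same segment shifted by length $u$. The common part has length
$$\max\{\ell-u,0\}\le\ell(1-u/2)\le\ell\delta/2 .$$
By Fubini's theorem, the two balls intersect in volume at most $r^d\delta/2$.

The function $f=\sum_{x\in U}\mathbf 1_{x+rB}$ vanishes outside $(1+r)B$. The Cauchy–Schwarz inequality gives
$$(|U|r^d)^2\le(1+r)^d\int f^2\le(1+r)^dr^d\,(|U|+E\delta).$$
Together with the hypothesis, this yields $E\ge\Delta|U|$. Repeatedly deleting vertices of degree below $\Delta$ therefore leaves a nonempty subgraph of minimum degree at least $\Delta$. Embed the tree in it greedily. ∎

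**Lemma 11.** *If $L=d+j$ with $1\le j\le65$, then $h(A)\le2d-0.09$.*

*Proof.* Put $\delta=25j/d$ and $a=\lceil2d/5\rceil$. Call two robots *close* if their distance is at most $2-\delta$. Fix a maximal family of disjoint close pairs.

**Case 1: the family has at least $4^a$ pairs.** Take the full tree of depth $2a$, which has fewer than $n$ nodes. Place each node of depth $0,2,\dots,2a-2$, together with its left child, on a pair of the family. Fewer than $4^a$ pairs are needed. Place the other nodes arbitrarily.

The path to a leaf takes $a$ steps that start at an even depth. By symmetry, for at least half of the leaves, at least $a/2$ of these steps go left. Keep only these leaves and their ancestors. The resulting tree has at least $2^{2a-1}$ leaves, and its height is at most $4a-a\delta/2\le4a-5j$. By Lemma 6(b),
$$h(A)\le4a-5j+2(L-2a+1)=2d+2-3j\le2d-1 .$$

**Case 2: the family has fewer than $4^a$ pairs.** Set its robots aside. There are fewer than $2\cdot4^a\le2^{L-8}$ of them, and the remaining swarm $A'$ has no close pair.

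Put $b=\lfloor L/8\rfloor-1$. Run the Block-Strategy inside $A'$ on the full tree of depth $8b-1$, with $b$ layers of $8$ depths. This tree has fewer than $2^{L-8}$ nodes. The set $U$ of unused robots of $A'$ therefore always satisfies
$$|U|\ge\tfrac{127}{128}\,2^{d+j}\ge2^de^{0.68j}.$$
Take $\Delta=254$ and $r=(1+1.2j/d)^{-1}$. Since $d\ge10^5$,
$$(1+\Delta\delta)(1+1/r)^d\le e^{6350j/d}\cdot2^de^{0.6j}\le2^de^{0.67j}.$$
So Lemma 10 places every block with edges of length at most $2r$.

Each root-to-leaf path has $8b-1$ edges, of which $7b$ lie inside blocks. There are $2^{8b-1}$ leaves, so Lemma 6(b), applied to all of $A$, gives $h(A)\le2L-14b(1-r)$. Finally,
$$14b(1-r)\ge14\cdot\frac{d-14}8\cdot\frac{1.2j}{d+78}\ge2.09j .$$
Thus $h(A)\le2d-0.09j$. ∎

For the last range we use a theorem of Petty [12] and Soltan [13]; see also [15, Section 3]. It states that a set in $(\mathbb R^d,\eta)$ whose pairwise distances are all equal has at most $2^d$ points, and that $2^d$ is possible only if the space is isometric to $(\mathbb R^d,l_\infty)$.

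**Lemma 12.** *If $L=d$ and $(\mathbb R^d,\eta)$ is not isometric to $(\mathbb R^d,l_\infty)$, then $h(A)<2d$.*

*Proof.* Join two robots when their distance is less than $2$. If some robot has two neighbors, make it the root and make them its children. Filling the rest level by level gives height less than $2d$.

Otherwise the graph is a matching, with $s$ edges, say. Deleting one end of each edge leaves $n-s$ robots at pairwise distance $2$, so $n-s\le2^d-1$. Since $n\ge2^d$ and $s\le n-s$, we have $1\le s\le2^d-1$.

Put $p=\min\{s,d\}$ and take edges $v_1u_1,\dots,v_pu_p$. In the full tree of depth $d$, place $v_1,\dots,v_p$ along a path starting at the root, and make $u_i$ the child of $v_i$ off this path. Call a position *allowed* if it has depth below $d$ or lies in the subtree of some $u_i$. The number of allowed positions is
$$2^d-1+\sum_{i=1}^p2^{d-i}\ge2^d-1+s\ge n .$$
Put the other robots in allowed positions, in order of increasing depth. Every path from the root then has fewer than $d$ edges, or has $d$ edges of which one is shorter than $2$. ∎

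*Proof of Theorem 1(b).* By (1) and Lemmas 9 and 11, every swarm has $h(A)\le2d$. Hence $\gamma\le2d+1$.

In $l_\infty$, the $2^d$ vertices of $B$ are at distance $1$ from the origin and at distance $2$ from each other. Their makespan is $2d+1$.

Suppose the space is not isometric to $l_\infty$. For fixed $n$, the function $h$ is continuous on the compact set $B^n$. Only finitely many $n$ have $L=d$, so Lemma 12 bounds $h$ away from $2d$ on these swarms. All other swarms have $h(A)\le2d-0.09$. Hence $H(B)<2d$ and $\gamma<2d+1$. ∎

## 4 FTP in an arbitrary metric space

### 4.1 Walk-Strategy

The Block-Strategy uses two edge lengths. To reach a logarithmic error we use a hierarchy of lengths, with longer edges occurring more rarely. We place the whole tree at once by a tree-indexed Markov chain [5], and then discard the nodes that collide. Random embeddings of this general kind also appear in extremal graph theory [14].

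*Proof of Theorem 2.* Write $S=S(X)$ and $\varepsilon_k=\varepsilon_k(X)$. Only the upper bound remains, and we may assume $S<\infty$. Note that $S\ge\varepsilon_1=D$.

If $L\le\max\{128,S/D\}$, then (1) gives $h(A)\le S+128D$. So assume $L>\max\{128,S/D\}$, and put
$$t=\lceil2\log L\rceil\le L/8,\qquad m=L-t-1 .$$
Let $T$ be the full tree of depth $m$. The *type* of an edge from depth $i-1$ to depth $i$ is the largest power of two $w(i)$ that divides $i$. A type $w$ is *small* if $w\le L/8$, and *large* otherwise. There are at most $\log L-2$ small types.

**Step 1: a transition matrix for each type.** For a small type $w$, put
$$k_w=L-2w-2t\ge L/2,\qquad\Delta_w=2^{2w+t}.$$
Consider graphs on $A$ with maximum degree at most $\Delta_w$ and all edges of length at most $S/k_w$. Let $G_w$ be an inclusion-maximal such graph, and let $U_w$ be its set of vertices of degree below $\Delta_w$. We claim that
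$$|U_w|<\Delta_w2^{k_w}=2^{L-t}\le2^{-t}n .\tag{4}$$
Otherwise, a greedy coloring of $U_w$ with $\Delta_w$ colors gives $2^{k_w}$ pairwise nonadjacent robots. Two of them are at distance at most $\varepsilon_{k_w}\le S/k_w$. The edge between them could be added to $G_w$, a contradiction.

Let $Q_w$ be the adjacency matrix of $G_w$ divided by $\Delta_w$. For a large type $w$, let every entry of $Q_w$ be $1/n$. All these matrices are nonnegative, with row and column sums at most $1$.

**Step 2: a random map.** Define $\varphi:T\to A\cup\{\dagger\}$ from the root downwards. The image of the root is uniform in $A$. If a node is mapped to $x\in A$, a child joined to it by an edge of type $w$ is mapped to $y$ with probability $Q_w(x,y)$. With the remaining probability the child is mapped to $\dagger$, and we say that it *fails*. These choices use independent randomness. Descendants of a failing node are also mapped to $\dagger$.

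By induction on the depth, the column sums give $\Pr[\varphi(v)=x]\le1/n$ for all $v\in T$ and $x\in A$. A node can fail only if the edge to its parent has a small type $w$ and the parent is mapped into $U_w$. By (4), each node fails with probability at most $2^{-t}$.

**Step 3: collisions.** Distinct nodes $u,v$ *collide* if $\varphi(u)=\varphi(v)\in A$. Let $w$ be the largest type on the path between them. We claim that they collide with probability at most the largest entry of $Q_w$.

Let $z$ be their lowest common ancestor. Let $R_u$ and $R_v$ be the products of the transition matrices along the paths from $z$ to $u$ and from $z$ to $v$. An empty product is the identity. Given $\varphi(z)=x\in A$, the collision probability is
$$\sum_{y\in A}R_u(x,y)R_v(x,y).$$
One of the two products, say $R_u$, has $Q_w$ as a factor. Multiplying on either side by a nonnegative matrix with row and column sums at most $1$ does not increase the largest entry. So every entry of $R_u$ is at most the largest entry of $Q_w$. Since $\sum_yR_v(x,y)\le1$, the claim follows.

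Fix $v$ and a small type $w$. Deleting the edges of type greater than $w$ cuts $T$ into $2w$-blocks. Hence fewer than $2^{2w}$ nodes have $w$ as the largest type on their path to $v$. The probability that $v$ collides with one of them is at most $2^{2w}/\Delta_w=2^{-t}$. The large types together contribute at most $|T|/n\le2^{-t}$.

Call a node *bad* if it fails or collides with another node. Each node is bad with probability at most $2^{-t}\log L$. A root-to-leaf path thus contains a bad node with probability at most $L2^{-t}\log L\le1/2$.

Fix an outcome of positive probability in which at least half of these paths have no bad node, and let $T'$ be their union. Then $\varphi$ places $T'$ on distinct robots. The tree $T'$ has at least $2^{m-1}$ leaves, and each of its edges of small type $w$ is mapped to an edge of $G_w$.

**Step 4: the height of $T'$.** Fewer than $8$ depths $i\le m$ have a large type. Each type $w$ occurs for at most $L/w$ depths, so $\sum_{i=1}^m w(i)\le L(\log L+1)$. For $0\le x\le L/2$ we have $1/(L-x)\le1/L+2x/L^2$. The height of $T'$ is therefore at most
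$$8D+\sum_{\substack{1\le i\le m\\ w(i)\text{ small}}}\frac S{L-2w(i)-2t}\ \le\ 8D+S+\frac{4S}L(\log L+1+t).$$

**Step 5: the remaining robots.** A maximal subset of $A$ with pairwise distances greater than $\varepsilon_{m-1}$ has fewer than $2^{m-1}$ members. So the unused robots split into fewer than $2^{m-1}$ classes, each of diameter at most $2S/(m-1)\le4S/L$.

Cut each class into groups of $2^{t+3}$ robots and at most one smaller group. The number of groups is at most $n/2^{t+3}+2^{m-1}\le2^m$, so each group gets its own free slot in $T'$. By (1), each group has a spanning tree of height at most $4S(t+3)/L$. We attach this tree by an edge of length at most $D$. Altogether,
$$h(A)\le S+9D+\frac{4S}L(\log L+2t+4)\le S+9D+24S\,\frac{\log L}L .$$

Put $\sigma=S/D$, so that $1\le\sigma<L$. Then
$$\frac\sigma L\log L\le\log\sigma+\frac\sigma L\log\frac L\sigma\le\log\sigma+1 .$$
Hence $h(A)\le S+24D\log\sigma+33D$, which proves the first statement. The statement for norms follows from $D=2$ and (3). ∎

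### 4.2 An example

The order of the error term in the first statement of Theorem 2 is optimal.

**Proposition 13.** *There are finite metric spaces $X_L$ of diameter $2$ such that $S(X_L)=L+1$ and $H(X_L)\ge L+\frac18\ln L-O(1)$ as $L\to\infty$.*

*Proof.* Let $X_L=\{0,1\}^L$. The *level* of two distinct strings is $L$ minus the length of their longest common prefix. Give a pair of level $\ell$ the distance $1+\ell/L$. All nonzero distances lie in $[1,2]$, so this is a metric.

Among any $2^k$ strings, two share a prefix of length $k-1$. Hence $k\varepsilon_k\le k(2L+1-k)/L\le L+1$ for $k\le L$, with equality at $k=L$. Thus $S(X_L)=L+1$.

Put one robot at each point and consider any spanning tree. We may assume that no node has depth above $L+\log L$, since otherwise the height is already large enough. At least $2^{L-1}$ nodes have depth at least $L-1$, and a subtree rooted at depth $L-1$ has fewer than $4L$ nodes. So a uniformly random sequence of $L-1$ left and right steps from the root stays in the tree with probability at least $1/(4L)$.

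Fix an integer $\ell$ with $4\le\ell\le L/8$. Cut the sequence into $b=\lfloor(L-1)/(2\ell)\rfloor\ge L/(4\ell)$ segments of $2\ell$ steps, ignoring the remainder. Call a segment *flat* if it lies in the tree and all its edges have level at most $\ell$.

The two ends of a flat segment agree in their first $L-\ell$ bits. Given the earlier steps, at most $2^\ell$ of the $2^{2\ell}$ choices for the segment are therefore flat. It follows that at least half of the segments are flat with probability at most
$$2^b\,2^{-\ell b/2}\le2^{-\ell b/4}\le2^{-L/16}.$$

For large $L$ we have $L2^{-L/16}<1/(4L)$. Hence some path of $L-1$ edges from the root has, for every such $\ell$, at least $L/(8\ell)$ edges of level greater than $\ell$. Its length is at least
$$L-1+\sum_{4\le\ell\le L/8}\frac1{8\ell}=L+\tfrac18\ln L-O(1).\qquad∎$$

## 5 FTP in $(\mathbb R^d,l_\infty)$ and in $\mathbb R^3$

### 5.1 Our strategy for the cube

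*Proof of Theorem 3(a).* The vertices of the cube give the lower bound, as before. For the upper bound, fix $n$ and let $W$ be the supremum of $h$ over swarms of at most $n$ robots in $[-1,1]^d$. It is finite by (1). We show that $W\le2d+1$.

Let $A$ be such a swarm and put $q=2^d$. Assign each robot to one of the $q$ orthant cubes that contains it. Each orthant has diameter $1$ and splits into $q$ subcubes of diameter $1/2$. Let $Q$ be an orthant with the largest number $M$ of assigned robots.

Suppose we have a tree of height $\tau$ that has $q-1$ nodes or spans $A$. In the first case it has $q$ free slots, one for each orthant. So in both cases
$$h(A)\le\tau+2+\tau',\tag{5}$$
where $\tau'\ge0$ is any upper bound on $h$ for the unused robots of each orthant.

**Case 1: $M\le2q$.** If $M=1$, then $h(A)\le2d$ by (1). Otherwise put $k=\min\{\lfloor\log M\rfloor,d\}\ge1$.

We claim that $\tau'=k$ is valid. This follows from (1) unless an orthant has exactly $2q$ unused robots, in which case $k=d$. Since $2q-2>q$, these robots include two disjoint pairs at distance at most $1/2$. Arrange the robots as a full tree of depth $d$ with one extra leaf, using the two pairs as the first and last edges of the path to that leaf. This tree has height at most $d$, which proves the claim.

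Now build a full tree of depth $k-1$ on robots of $Q$. Extend it by $d-k$ levels of arbitrary robots, stopping if the robots run out. Then $\tau\le k-1+2(d-k)$, and (5) gives $h(A)\le2d+1$.

**Case 2: $M>2q$.** Three robots of $Q$ lie in one subcube. Use them as the root and its children in a full tree of depth $d-1$ on robots of $Q$. Then $\tau\le d-3/2$. By scaling, $\tau'=W/2$ is valid, so $h(A)\le d+\frac12+\frac W2$.

Thus $W\le\max\{2d+1,\ d+\frac12+\frac W2\}$, which gives $W\le2d+1$. As $n$ was arbitrary, $\gamma(\mathbb R^d,l_\infty)\le2d+2$.

Finally, the four coordinates $x\pm y\pm z$ define a linear isometry from $(\mathbb R^3,l_1)$ into $(\mathbb R^4,l_\infty)$. Hence $\gamma(\mathbb R^3,l_1)\le10$. ∎

### 5.2 Our strategy for an arbitrary norm on $\mathbb R^3$

*Proof of Theorem 3(b).* We show that $h(A)\le10.12$. By (1), we may assume $L\ge6$.

Run the Block-Strategy on a tree with $\lfloor n/2\rfloor$ nodes, all of depth at most $L-1$. Use three layers, of $g_1\ge g_2\ge g_3$ depths from the top down, where the $g_i$ sum to $L$ and are as equal as possible. Whenever a block of layer $i$ is to be placed, at least $R_i$ robots are unused, where
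$$R_1=2^L,\qquad R_2=2^L-2^{g_1+g_2},\qquad R_3=2^{L-1}.$$
Put $N_i=\lceil R_i/(2^{g_i}-2)\rceil$. A path has at most two edges between layers, so Lemmas 7 and 6(a) give
$$h(A)\le6+\Sigma,\qquad\text{where}\quad\Sigma=\sum_{i=1}^3\frac{2(g_i-1)}{N_i^{1/3}-1}.$$
For $6\le L\le13$ the values are as follows.

| $L$ | $g_1,g_2,g_3$ | $N_1,N_2,N_3$ | $\Sigma$, rounded up |
|---|---|---|---|
| 6 | 2, 2, 2 | 32, 24, 16 | 3.30 |
| 7 | 3, 2, 2 | 22, 48, 32 | 3.90 |
| 8 | 3, 3, 2 | 43, 32, 64 | 4.11 |
| 9 | 3, 3, 3 | 86, 75, 43 | 4.02 |
| 10 | 4, 3, 3 | 74, 150, 86 | 3.98 |
| 11 | 4, 4, 3 | 147, 128, 171 | 3.77 |
| 12 | 4, 4, 4 | 293, 275, 147 | 3.56 |
| 13 | 5, 4, 4 | 274, 549, 293 | 3.36 |

For $L\ge14$ we use $\Sigma\le(L-3)\,\lambda(2^{L-1-\lceil L/3\rceil})$. At $L=14,15,16$ this is below $4.12$, $3.43$ and $3.72$, respectively. Increasing $L$ by $3$ multiplies the bound by at most $\frac{14}{11}\cdot4^{-1/3}<1$. Hence $\Sigma\le4.12$ for all $L\ge6$. ∎

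## 6 Wake-up ratio for robots on the boundary

### 6.1 Mapping a packing to the boundary

**Lemma 14.** *For every norm on $\mathbb R^d$, we have $S(\partial B)\ge S(B)-2\lceil\log d\rceil-10$.*

*Proof.* Put $t=\lceil\log d\rceil$. By (2), $S(B)\ge d\,\varepsilon_d(B)\ge d/2$, whereas $k\,\varepsilon_k(B)\le10d/31$ for $k\ge5d$. So it suffices to take $k\le5d$ and $2^k$ points of $B$ with minimum distance $\varepsilon$, and to prove that $S(\partial B)\ge k\varepsilon-2t-10$. This is trivial unless $k>t$ and $\varepsilon>2/d$.

Divide $B$ into $2^t$ concentric shells of width $2^{-t}\le1/d$. One shell contains at least $2^{k-t}$ of the points. Move these points radially to the outer boundary of the shell; a point at the origin may move in any direction. Then dilate that boundary onto $\partial B$.

The first operation decreases distances by at most $2/d$, and the second does not decrease them. Hence
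$$S(\partial B)\ge(k-t)(\varepsilon-2/d)\ge k\varepsilon-2t-10.\qquad∎$$

*Proof of Theorem 4.* Clearly $\gamma^\partial\le\gamma$. By Lemma 14,
$$\gamma^\partial\ge1+S(\partial B)\ge S(B)-2\log d-11.$$
Theorem 2 gives $\gamma\le S(B)+48\log d+257$. Subtracting proves the claim. ∎

### 6.2 The Euclidean ball and surface-FTP

We use the following classical bounds on spherical codes; see [9, Chapters 1 and 9]. Write $\varepsilon=2\sin(\theta/2)$. In the first two bounds, $\theta$ is fixed and $d\to\infty$.

- For $0<\theta<\pi/2$, we have $\log K(d,\theta)\ge(\log(1/\sin\theta)-o(1))\,d$. This is the Chabauty–Shannon–Wyner bound.
- For $0<\theta\le\pi/3$, we have $\log K(d,\theta)\le(\log(1/\varepsilon)+0.401+o(1))\,d$. This is due to Kabatiansky and Levenshtein [10].
- For $\theta\ge\pi/2$, we have $K(d,\theta)\le2d$. This is Rankin's bound.

*Proof of Corollary 5.* With the Euclidean distance, the sphere has
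$$S(\partial B)=\sup_\theta\varepsilon\lfloor\log K(d,\theta)\rfloor\le S(B).$$
Theorem 2 and Lemma 14 give the formula for $\gamma(\mathbb R^d,l_2)$.

With the geodesic distance, the sphere has diameter $\pi$ and $S=\sup_\theta\theta\lfloor\log K(d,\theta)\rfloor$. This is at most $\pi d$, by (3) and $\theta\le\pi\varepsilon/2$. The first move costs at most $\pi$, so Theorem 2 gives the formula for $\gamma_d^{\rm surf}$.

For both lower bounds, take $\theta=0.4$. Then $\theta\ge\varepsilon$ and $\varepsilon\log(1/\sin\theta)>0.5406$.

For the upper bounds, the volume estimate $K(d,\theta)\le(1+2/\varepsilon)^d$ shows that angles below a small absolute constant $\theta_0$ contribute at most $0.1d$ to either supremum. On $[\theta_0,\pi/3]$ the Kabatiansky–Levenshtein bound holds uniformly, because $K$ is monotone in $\theta$ and the limiting bound is continuous. On this interval,
$$\varepsilon\Big(\log\frac1\varepsilon+0.401\Big)\le\frac{2^{0.401}}{e\ln2}<0.701\qquad\text{and}\qquad\theta\le\frac\pi3\,\varepsilon .$$
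These angles thus contribute at most $(0.701+o(1))d$ to the first supremum and $(0.735+o(1))d$ to the second.

By monotonicity, angles in $[\pi/3,\pi/2]$ contribute at most $\frac\pi2(0.401+o(1))d$, which is below $0.64d$ for large $d$. Larger angles contribute $O(\log d)$. ∎

## References

1. Z. Abel, H. A. Akitaya, J. Yu. Freeze tag awakening in 2D is NP-hard. *27th Fall Workshop on Computational Geometry*, 2017.
2. S. Alipour, A. Ahadi, K. Baghestani. Improved wake-up time for Euclidean Freeze-Tag Problem. arXiv:2507.16269, 2025.
3. S. Alipour, K. Baghestani, M. Mirzaei, S. Sahraei. Geometric Freeze-Tag Problem. *AAMAS*, 2025. arXiv:2412.19706.
4. E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell, M. Skutella. The Freeze-Tag Problem: how to wake up a swarm of robots. *Algorithmica* 46 (2006), 193–221.
5. I. Benjamini, Y. Peres. Markov chains indexed by trees. *Annals of Probability* 22 (1994), 219–243.
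6. N. Bonichon, A. Casteigts, C. Gavoille, N. Hanusse. Freeze-Tag in $L_1$ has wake-up time five with linear complexity. *DISC*, 2024. arXiv:2402.03258.
7. N. Bonichon, C. Gavoille, N. Hanusse, S. Odak. Euclidean Freeze Tag Problem. *CCCG*, 2024.
8. V. Chvátal. Tree-complete graph Ramsey numbers. *Journal of Graph Theory* 1 (1977), 93.
9. J. H. Conway, N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd edition. Springer, 1999.
10. G. A. Kabatiansky, V. I. Levenshtein. Bounds for packings on a sphere and in space. *Problems of Information Transmission* 14 (1978), 1–17.
11. J. Könemann, A. Levin, A. Sinha. Approximating the degree-bounded minimum diameter spanning tree problem. *Algorithmica* 41 (2005), 117–129.
12. C. M. Petty. Equilateral sets in Minkowski spaces. *Proceedings of the American Mathematical Society* 29 (1971), 369–374.
13. P. S. Soltan. Analogues of regular simplexes in normed spaces. *Doklady Akademii Nauk SSSR* 222 (1975), 1303–1305.
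14. B. Sudakov, J. Vondrák. A randomized embedding algorithm for trees. *Combinatorica* 30 (2010), 445–470.
15. K. J. Swanepoel. Combinatorial distance geometry in normed spaces. arXiv:1702.00066, 2017.
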